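\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ps}{p_{\mathrm{s}}}
\newcommand{\vs}{v_{\mathrm{s}}}
\newcommand{\gap}{\lambda_{\mathrm{gap}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\title{Concentration of Stratonovich functionals\\ on the closed loops of a diffusion path}
\author{Claude}
\date{Autonomous unpublished manuscript}

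\begin{document}
\maketitle

\begin{abstract}
Spectral concentration inequalities for additive functionals of an ergodic diffusion
carry the prefactor $N_\nu=\|\dd\nu/\dd\mu\|_{L^2(\mu)}$, which compares the initial
law with the invariant one and is infinite for a deterministic start. We ask whether it
is needed on those stretches of the path that close up into a loop. For ergodic
diffusions on $\R^d$ with smooth drift and constant nondegenerate diffusion matrix $D$,
we show that under detailed balance it is not. For every potential and every initial
law, the probability that some loop formed before time $t$ has circulation
$|\int U(X_s)\circ\dd X_s|\ge a$ is at most $C(1+x)^4\e^{-x}$. Here $U$ is smooth and
bounded, $x=a^2/(4t\sup U\cdot DU)$, and $C$ is an absolute constant. The exponent is
optimal. The proof transfers any $L^2(\mu)$ bound on a Feynman-Kac operator to time
windows lying inside a loop, on average over the position of the window. The transfer
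costs a factor $4$ under detailed balance and $6\sqrt{1+\log N_\nu}$ in general. It also
holds for finite Markov chains, where the order $\sqrt{\log N_\nu}$ is attained. Loops
occur only for $d\le3$, but for $D=I$ the reversible bounds extend to suitably defined
near-loops in every dimension, with a constant depending on $d$ alone. In dimensions two
and three we obtain a p-value for detailed balance from one continuously observed path.
It is valid for all potentials and initial laws, and decays at the optimal exponential
rate, one quarter of the entropy production rate.
\end{abstract}

\section{Introduction}

\subsection{Motivation: Telling relaxation from circulation}

Let $X$ be an ergodic diffusion with diffusion matrix $D$, invariant law $\mu$ and
initial law $\nu$. For a vector field $U$, consider the current
$J_{r,s}=\int_r^sU(X_u)\circ\dd X_u$. Bebon, Godec and Rohde \cite{BGR} proved
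finite-time concentration inequalities for $J_{0,t}$. Under detailed balance their
bound \cite[Corollary 4.3]{BGR} reads
\begin{equation}\label{eq:source}
 \PP^\nu(J_{0,t}\ge a)\le N_\nu\exp\Big(-\frac{a^2}{4qt}\Big),\qquad
 q=\sup U\cdot DU,\qquad N_\nu=\Big\|\frac{\dd\nu}{\dd\mu}\Big\|_{L^2(\mu)} .
\end{equation}
The exponent involves neither the potential nor the spectral gap, and this is used in
\cite{BG} to detect broken detailed balance. The prefactor, however, depends on both the
potential and the preparation of the system. An observer who knows neither cannot
evaluate it.

The prefactor cannot simply be dropped. For an Ornstein-Uhlenbeck process started far
from the origin and a constant field $U$, the mean of $J_{0,t}$ is as large as one
likes. A relaxing equilibrium system does carry a current. Without noise there is
nevertheless a simple way to tell relaxation from circulation: a gradient flow has no
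closed orbits, wherever it starts. With noise the path does close up, at all small
scales if $d\le3$. This suggests the following question.

\begin{quote}
\emph{Does the dependence on the initial law disappear if the current is measured around
the closed loops that the trajectory itself has formed?}
\end{quote}

Under detailed balance we show that it does, simultaneously for all loops and with no
loss in the exponent. Without detailed balance we reduce the dependence from $N_\nu$ to
$\sqrt{1+\log N_\nu}$.

\subsection{Preview of proof strategy and main results}

Throughout, the drift is smooth, $D$ is constant and positive definite, and the
observables are smooth (Section~\ref{sec:setup}). We call a time window $[r,s]$
\emph{covered} if the path after time $s$ and up to time $t$ meets the path before time
$r$. Equivalently, the window lies inside a loop. The endpoints of a loop are exceptional
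times, and its first endpoint is not a stopping time. Moreover, we allow potentials that
vary arbitrarily fast, so no heat kernel estimate holds uniformly. The proof deals with
these difficulties in two steps.

\subsubsection*{A Green function as a Lyapunov function}
Let $h$ be the $\mu$-density of the position of $X$ at an independent exponential time
of mean $t$. Under detailed balance $\log h(X_u)$ may fall by any amount, but it is
unlikely to rise by much. On a loop it returns to its initial value, so it is unlikely
to have fallen by much either. On a covered window the process therefore behaves as if
it had been started from $\mu$ restricted to a level set $\{h>\ell\}$ and had to end
near the same set. The operator norm of the Feynman-Kac semigroup controls exactly such
expressions. The contributions of all levels add up to a constant because
$\int h\,\dd\mu=1$.

\subsubsection*{Chaining over a randomly shifted grid}
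The first step controls windows of a fixed length, on average over their position.
Subwindows of covered windows are covered, so a dyadic decomposition passes to the
supremum over all of them. We estimate the central part of each window in one piece,
which preserves the exponent.

\subsubsection*{Summary of main results}
Put $K_\nu=4$ under detailed balance, for every initial law, and
$K_\nu=6\sqrt{1+\log N_\nu}$ otherwise.
\begin{itemize}
\item On covered windows, and on average over their position, the expectation of any
nonnegative path functional is at most $K_\nu$ times the $L^2(\mu)$ norm of its
Feynman-Kac operator (Theorem~\ref{thm:comparison}). This gives a maximal inequality for
current- and density-type functionals (Theorem~\ref{thm:max}). With a spectral gap and
boundedness assumptions it gives Bernstein-type confidence intervals
(Corollary~\ref{cor:bernstein}).

\item Under detailed balance, for all $\nu$, $t$, $a$ and all bounded $U$,
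\begin{equation}\label{eq:intro}
 \PP^\nu\Big(\sup_{[r,s]\text{ covered}}|J_{r,s}|\ge a\Big)\le10^6(1+x)^4\e^{-x},
 \qquad x=\frac{a^2}{4qt}.
\end{equation}
The largest loop formed before time $t$ has mean squared diameter at most
$Ct\operatorname{tr}D$, whatever the potential (Corollary~\ref{cor:db}). For $d\ge4$
there are no loops. For $D=I$ and any $d$, however, the same bounds hold with
dimension-dependent constants when the path only returns to within a distance over which
the potential varies by $O(1)$, away from the starting point
(Proposition~\ref{prop:near}).

\item The exponent in \eqref{eq:intro} is optimal already for the planar
Ornstein-Uhlenbeck process (Proposition~\ref{prop:exponent}). For irreversible finite
Markov chains, the order of $K_\nu$ is optimal (Proposition~\ref{prop:chain}).

\item For $d\in\{2,3\}$ we construct a p-value for detailed balance that depends only on
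$D$ and one continuously observed path, and is valid for every potential and initial
law. If the entropy production rate is $\Sigma$, it decays at the exponential rate
$\Sigma/4$. No valid p-value decays faster (Theorem~\ref{thm:test}).
\end{itemize}

\paragraph{Relation to previous work}
The closest work is \cite{BGR,BG}. We take from \cite{BGR} the symmetrized Feynman-Kac
bound (Lemma~\ref{lem:fk}) and its Poincar\'e estimate. The prefactor $N_\nu$ already
appears in the inequalities for density-type functionals \cite{Wu,Lezaud,CG}. The usual
remedy is to discard a burn-in period whose length requires prior information on the
dynamics \cite{Paulin}. Here the part of the path to be kept is selected by an
observable event.

Gaussian bounds for reversible processes that need no spectral gap go back to Varopoulos
and Carne \cite{Varopoulos,Carne} and to Lyons and Zheng \cite{LZ}. The factor
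$\sqrt{\mu(y)/\mu(x)}$ in the Varopoulos-Carne bound equals one on the diagonal, and
Peyre's proof of that bound \cite{Peyre} exploits the cancellation along a round trip.
For a discrete chain run for $n$ steps, this cancellation and a union bound over the two
endpoints give a loop estimate with a prefactor of order $n^2$. That estimate is lost in
the diffusion limit, whereas \eqref{eq:intro} contains no microscopic scale.

Exact symmetries of cycle counts are known for Markov chains \cite{JJQ,PGJ} and for
diffusions on the circle \cite{GJJ}. They compare a given cycle with its reversal.
Intersections of two independent reversible chains were shown to bound the mixing time
in \cite{PSSS}, which is close in spirit to our use of a self-intersection in place of a
burn-in. An asymptotic test of reversibility for linear diffusions is proposed in
\cite{BMT}. Our tools are classical: Hunt's switching identity \cite[Chapter VI]{BlG},
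dyadic chaining, and the likelihood-ratio bound on p-values \cite{Rag}. To our knowledge,
the comparison on covered windows and the uniform bounds derived from it are new.

\paragraph{Organization of the manuscript}
Section~\ref{sec:setup} contains the assumptions and definitions. We prove the
comparison inequality in Section~\ref{sec:comparison} and the concentration inequalities
in Section~\ref{sec:conc}. Section~\ref{sec:sharp} treats sharpness, and
Section~\ref{sec:test} the test of detailed balance.

\section{Setup: dynamics, functionals and loops}\label{sec:setup}

\subsection{Underlying Markov dynamics}

\begin{assumption}[Dynamics]\label{ass}
The process solves $\dd X_t=b(X_t)\dd t+\sqrt{2D}\,\dd B_t$ on $\R^d$, where $B$ is a
Brownian motion, $b$ is smooth, and $D$ is constant, symmetric and positive definite. It
does not explode and has an invariant probability measure $\mu$.
\end{assumption}

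This assumption is in force everywhere except in Proposition~\ref{prop:chain}. No
spectral gap is assumed. We use the following standard consequences. The measure $\mu$
has a smooth positive density $\ps$. The process is ergodic and strong Feller, and its
semigroup $P_t$ has positive transition densities. The drift splits as
\[
 b=D\nabla\log\ps+\vs,\qquad \nabla\cdot(\ps\vs)=0 .
\]
The stationary process run backwards is the diffusion with drift $D\nabla\log\ps-\vs$
\cite{Nelson}, which again satisfies Assumption~\ref{ass}. A dagger marks the objects
associated with it. \emph{Detailed balance} means $\vs=0$, and the potential is then
$-\log\ps$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the
(operator) norm of $L^2(\mu)$, and $\mathcal E(f,f)=\int\nabla f\cdot D\nabla f\,\dd\mu$.
We set $N_\nu=\infty$ if $\nu$ has no density in $L^2(\mu)$.

\subsection{Additive functionals and their Feynman-Kac operators}

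For smooth $U:\R^d\to\R^d$ and $V:\R^d\to\R$, put
\begin{equation}\label{eq:A}
 A_{r,s}=J_{r,s}+\int_r^sV(X_u)\,\dd u,\qquad
 W=\vs\cdot U,\qquad Q=U\cdot DU,\qquad q=\sup Q .
\end{equation}
For a nonnegative measurable functional $F$ of paths of duration $\tau$, write
$F_r=F((X_{r+u})_{0\le u\le\tau})$ and
\[
 P^Ff(x)=\E^x[F_0\,f(X_\tau)] .
\]
The next lemma is the bound of \cite[Propositions 3.4 and 3.5]{BGR}. We recall its proof
in a localized form that needs no growth conditions.

\begin{lemma}[Feynman-Kac norm bound]\label{lem:fk}
Let
\[
 \Lambda(U,V)=\sup\Big\{\int(W+Q+V)f^2\,\dd\mu-\mathcal E(f,f):\
 f\in C_c^\infty(\R^d),\ \|f\|=1\Big\}.
\]
For $F=\e^{A_{0,\tau}}$ we have $\|P^F\|\le\e^{\tau\Lambda(U,V)}$.
\end{lemma}

\begin{proof}
Let $0\le f\in C_c^\infty$, and let $\zeta$ be the exit time from an open ball containing
its support. The function $f_\tau(x)=\E^x[\e^{A_{0,\tau}}f(X_\tau);\tau<\zeta]$ is the
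smooth solution in the ball, with zero boundary values, of
\[
 \partial_\tau f_\tau=\ps^{-1}(\nabla+U)\cdot\big[\ps D(\nabla+U)f_\tau\big]
 +\vs\cdot(\nabla+U)f_\tau+Vf_\tau .
\]
Integrating by parts and using $\nabla\cdot(\ps\vs)=0$, we find
\[
 \tfrac12\partial_\tau\|f_\tau\|^2
 =\int(W+Q+V)f_\tau^2\,\dd\mu-\mathcal E(f_\tau,f_\tau)\le\Lambda(U,V)\|f_\tau\|^2 .
\]
Apply Gronwall's lemma and let the ball increase to $\R^d$. The bound extends to all
$f\in L^2(\mu)$ by positivity, approximation and Fatou's lemma.
\end{proof}

\subsection{Loops and covered windows}

\begin{definition}[Covered window]\label{def:covered}
Fix the observation time $t>0$. A \emph{loop} is an interval $[r_0,s_0]\subset(0,t]$ with
$X_{r_0}=X_{s_0}$. A window $[r,s]$ is \emph{covered} if it is contained in a loop. We
denote this event by $\Gamma(r,s)$.
\end{definition}

Every loop is covered, and so is every subwindow of a covered window. One-point windows
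count as loops. Brownian motion has nontrivial loops if and only if $d\le3$
\cite[Chapter 9]{MP}, and by Girsanov's theorem the same is true of $X$. For $d\ge2$ the
starting point is almost surely never revisited, so excluding $r_0=0$ loses nothing.

\section{Green functions and a comparison inequality on covered windows}
\label{sec:comparison}

Fix $t>0$ and put $\lambda=1/t$. For a closed set $S$, let
$T_S=\inf\{u\ge0:X_u\in S\}$, and define
\[
 Gf=\lambda\int_0^\infty\e^{-\lambda u}P_uf\,\dd u,\qquad
 \Pi_Sf(x)=\E^x\big[\e^{-\lambda T_S}f(X_{T_S});T_S<\infty\big].
\]
For $f,g\ge0$, the strong Markov property and time reversal give Hunt's switching
identity
\begin{equation}\label{eq:switch}
 \langle g,\Pi_SGf\rangle
 =\lambda\int_0^\infty\e^{-\lambda u}\,\E^\mu\big[g(X_0)f(X_u);T_S\le u\big]\dd u
 =\langle f,\Pi_S^\dagger G^\dagger g\rangle .
\end{equation}
Indeed, the event that the path meets $S$ during $[0,u]$ is unchanged by reversal.

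\subsection{Level sets of the Green function}

In this subsection $\nu=h_0\mu$, where $h_0\ge0$ is bounded and
$0<\int h_0\,\dd\mu\le1$. We keep the notation $\E^\nu=\int\E^x\,\nu(\dd x)$. The
function $h=G^\dagger h_0$ is positive, bounded and continuous, and it satisfies
$\int h\,\dd\mu\le1$ and $\|h\|\le\|h_0\|$. For $r\ge0$ and $\ell>0$, put
\[
 \ell_r=\min_{0\le u\le r}h(X_u),\qquad g_\ell=\Pi_{\{h\ge\ell\}}\one .
\]
Thus $\ell_r$ is the lowest level visited up to time $r$, and $g_\ell$ is the discounted
probability of reaching level $\ell$.

\begin{lemma}[Past and future levels]\label{lem:levels}
Let $\ell>0$ and $f\ge0$.
\begin{enumerate}
\item[(i)] $\lambda\int_0^\infty\e^{-\lambda r}\,\E^\nu[f(X_r);\ell_r\le\ell]\,\dd r
\le\int f\min(h,\ell)\,\dd\mu$.
\item[(ii)] $\|g_\ell\|^2\le\min(1,1/\ell)$.
\item[(iii)] Under detailed balance, $g_\ell\le\min(1,h/\ell)$.
\end{enumerate}
\end{lemma}

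\begin{proof}
For every closed $S$ we have $\Pi_S^\dagger h\le h$, because $\Pi_S^\dagger G^\dagger h_0$
is the contribution to $G^\dagger h_0$ from times after $T_S$.

For (i), take $S=\{h\le\ell\}$. By \eqref{eq:switch} with $g=h_0$, the left side equals
$\langle f,\Pi_S^\dagger h\rangle$. Since $h\le\ell$ on $S$, we have
$\Pi_S^\dagger h\le\min(h,\ell)$.

Next take $S=\{h\ge\ell\}$. Then $\ell\,\Pi_S^\dagger\one\le\Pi_S^\dagger h\le h$, so
$\Pi_S^\dagger\one\le\min(1,h/\ell)$. Under detailed balance $\Pi_S^\dagger=\Pi_S$, which
gives (iii). In general, \eqref{eq:switch} with $f=g=\one$ gives
$\int g_\ell\,\dd\mu=\int\Pi_S^\dagger\one\,\dd\mu\le\min(1,1/\ell)$. As
$g_\ell^2\le g_\ell$, this proves (ii).
\end{proof}

For $\kappa\ge1$, consider the event
\[
 \Delta_\kappa(r,s)=\Big\{\max_{s\le u\le t}h(X_u)\ge\ell_r/\kappa\Big\}.
\]
If $X([0,r])$ and $X([s,t])$ intersect, then $\Delta_1(r,s)$ occurs.

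\begin{lemma}[Decomposition over levels]\label{lem:layer}
For $0<\tau\le t$ and every nonnegative functional $F$ of paths of duration $\tau$,
\begin{equation}\label{eq:layer}
 \frac1t\int_0^{t-\tau}\E^\nu\big[F_r;\Delta_\kappa(r,r+\tau)\big]\dd r
 \le\e\,\|P^F\|\int_0^\infty\mu(h>\ell)^{1/2}\,\|g_{\ell/\kappa}\|\,\dd\ell .
\end{equation}
Under detailed balance the right side is at most $\e\sqrt{2\kappa}\,\|P^F\|$.
\end{lemma}

\begin{proof}
Condition on the path up to time $r+\tau$, which determines $\ell_r$. By Markov's
inequality, the conditional probability of $\Delta_\kappa(r,r+\tau)$ is at most
$\e^{\lambda(t-r)}g_{\ell_r/\kappa}(X_{r+\tau})$. Now condition on the path up to time
$r$. Since $\lambda t=1$, the left side of \eqref{eq:layer} is at most
\[
 \e\,\lambda\int_0^\infty\e^{-\lambda r}\,\E^\nu[\Phi(X_r,\ell_r)]\,\dd r
 =\e\int\Phi\,\dd\pi,\qquad \Phi(x,\ell)=P^Fg_{\ell/\kappa}(x),
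\]
where $\pi$ is the law of $(X_r,\ell_r)$ averaged with the weight
$\lambda\e^{-\lambda r}\dd r$. The function $\Phi$ is nonincreasing in $\ell$.

The first marginal of $\pi$ is $h\mu$, so we may write
$\pi=h(x)\mu(\dd x)\,\pi_x(\dd\ell)$ with probability measures $\pi_x$. By
Lemma~\ref{lem:levels}(i), for $\mu$-almost every $x$,
\[
 \pi_x([0,\ell])\le\min(1,\ell/h(x))
\]
for all rational $\ell>0$, and hence for all $\ell>0$. In other words, $\pi_x$
stochastically dominates the uniform law on $[0,h(x)]$. Therefore
\[
 \int\Phi\,\dd\pi\le\int\mu(\dd x)\int_0^{h(x)}\Phi(x,\ell)\,\dd\ell
 =\int_0^\infty\big\langle\one_{\{h>\ell\}},P^Fg_{\ell/\kappa}\big\rangle\,\dd\ell ,
\]
and \eqref{eq:layer} follows. Under detailed balance, Lemma~\ref{lem:levels}(iii) gives
\[
 \int_0^\infty\|g_{\ell/\kappa}\|^2\,\dd\ell
 \le\int\dd\mu\int_0^\infty\min(1,\kappa h/\ell)^2\,\dd\ell
 =2\kappa\int h\,\dd\mu\le2\kappa .
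\]
Since $\int_0^\infty\mu(h>\ell)\,\dd\ell\le1$, the Cauchy-Schwarz inequality proves the
last claim.
\end{proof}

\subsection{The comparison inequality}

\begin{theorem}[Comparison on covered windows]\label{thm:comparison}
Let $\nu$ be any initial law. Put $K_\nu=4$ under detailed balance and
$K_\nu=6\sqrt{1+\log N_\nu}$ otherwise. For $0<\tau\le t$ and every nonnegative
functional $F$ of paths of duration $\tau$,
\begin{equation}\label{eq:comparison}
 \frac1t\int_0^{t-\tau}\E^\nu\big[F_r;\Gamma(r,r+\tau)\big]\dd r\le K_\nu\,\|P^F\| .
\end{equation}
\end{theorem}

\begin{proof}
First consider an initial measure $h_0\mu$ as in the previous subsection, and allow
loops with $r_0=0$. Under detailed balance, Lemma~\ref{lem:layer} with $\kappa=1$ gives
\eqref{eq:comparison} with the constant $\e\sqrt2<4$.

Without detailed balance, suppose that $\|h_0\|\le N$, where $N\ge1$. Then
\[
 \int_0^\infty\Big(1+\frac{2\ell}{N^2}\Big)\mu(h>\ell)\,\dd\ell
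 =\int h\,\dd\mu+\frac{\|h\|^2}{N^2}\le2 ,
\]
while Lemma~\ref{lem:levels}(ii) gives
\[
 \int_0^\infty\frac{\|g_\ell\|^2}{1+2\ell/N^2}\,\dd\ell
 \le1+\log\Big(1+\frac{N^2}2\Big)\le2(1+\log N).
\]
By the Cauchy-Schwarz inequality, \eqref{eq:layer} yields \eqref{eq:comparison} with the
constant $2\e\sqrt{1+\log N}\le6\sqrt{1+\log N}$.

Now let $\nu$ be arbitrary and let $\eta>0$. The law of $X_\eta$ has a $\mu$-density
$h_\eta$, and $\|h_\eta\|\le N_\nu$. Apply the bounds just proved to $\min(h_\eta,n)$ and
let $n\to\infty$. By monotone convergence they hold for the initial law $h_\eta\mu$. The
Markov property at time $\eta$ then gives \eqref{eq:comparison} with $\Gamma(r,r+\tau)$
replaced by the event that $[r,r+\tau]$ lies in a loop with $r_0\ge\eta$. These events
increase to $\Gamma(r,r+\tau)$ as $\eta\downarrow0$.
\end{proof}

\begin{remark}[Markov chains]\label{rem:chains}
The proof uses the strong Markov property, time reversal under $\mu$, absolute continuity
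of the law of $X_\eta$, and the fact that $X_{T_S}\in S$ for level sets $S$ of $h$. It
therefore applies without change to irreducible continuous-time Markov chains on a finite
set.
\end{remark}

\subsection{Near-loops in arbitrary dimension}

An exact return was used only to compare two values of $h$. By Harnack's inequality, a
close return serves the same purpose. Let $D=I$ and $X_0=x_0$. Define $\varepsilon(z)$ as
the largest number $\varepsilon\le\min(\sqrt t,|z-x_0|/5)$ such that the oscillation of
$\log\ps$ on the ball $B(z,4\varepsilon)$ is at most $1$. It is positive for $z\ne x_0$.
Call $[r_0,s_0]\subset(0,t]$ a \emph{near-loop} if
$|X_{s_0}-X_{r_0}|<\varepsilon(X_{r_0})$.

\begin{proposition}[Comparison for near-loops]\label{prop:near}
Assume detailed balance, $D=I$ and $\nu=\delta_{x_0}$. Then \eqref{eq:comparison} remains
true for windows contained in a near-loop, with $K_\nu$ replaced by a constant depending
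only on $d$.
\end{proposition}

\begin{proof}
Fix $\beta>0$, and let $h_0$ be a bounded subprobability density supported in the closed
ball of radius $\beta$ about $x_0$. Outside this ball, $h=Gh_0$ is a positive solution of
$\nabla\cdot(\ps\nabla h)=\lambda\ps h$. If $|z-x_0|>5\beta$, the equation holds on all of
$B(z,4\varepsilon(z))$. There $\ps/\ps(z)$ lies in $[\e^{-1},\e]$, and
$\lambda\varepsilon(z)^2\le1$. After rescaling to unit radius, Harnack's inequality for
uniformly elliptic divergence-form equations with bounded coefficients
\cite[Theorem 8.20]{GT} gives a constant $\kappa_d$ such that
\[
 h(y)\ge h(z)/\kappa_d\qquad\text{whenever }|y-z|<\varepsilon(z).
\]
Hence $\Delta_{\kappa_d}(r,s)$ occurs whenever $[r,s]$ lies in a near-loop with
$|X_{r_0}-x_0|>5\beta$. Lemma~\ref{lem:layer} gives the comparison for these near-loops
with the constant $\e\sqrt{2\kappa_d}$.

As in the proof of Theorem~\ref{thm:comparison}, apply this to truncations of the law of
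$X_\eta$ restricted to $\{|X_\eta-x_0|\le\beta\}$. Then let $\eta\downarrow0$ and
afterwards $\beta\downarrow0$, using Fatou's lemma.
\end{proof}

\section{Concentration inequalities on loops}\label{sec:conc}

This section uses only \eqref{eq:comparison} and the fact that subwindows of covered
windows are covered. In the setting of Proposition~\ref{prop:near}, its results therefore
also hold for near-loops, with the bounds multiplied by a constant depending on $d$.

\subsection{A general maximal inequality}

\begin{theorem}[Maximal inequality on covered windows]\label{thm:max}
Let $A$ be as in \eqref{eq:A}. Suppose that $\Lambda(U,V)\le0$, that $q<\infty$, and that
$W+V\le w$ for a constant $w\ge0$. Then, for every initial law and all $t>0$ and $x\ge0$,
\begin{equation}\label{eq:max}
 \PP^\nu\Big(\sup_{[r,s]\text{ covered}}A_{r,s}\ge x\Big)
 \le8K_\nu\big(2+2wt+100\,qt\,(x+3)\big)^2\e^{-x}.
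\end{equation}
\end{theorem}

\begin{proof}
The bound is trivial for $x\le2$. Otherwise put
\[
 y=x-2,\qquad n=\max\big(1,\lceil100\,qt\,(y+5)+2wt\rceil\big),\qquad \delta=t/n,
\]
and $\delta_j=2^{-j}\delta$, $y_j=y+j\log4$. Let $\omega$ be uniform on $[0,\delta)$ and
independent of $X$. A \emph{cell of level} $j\ge0$ is a closed interval between
consecutive points of $\omega+\delta_j\mathbb Z$. A \emph{block} is an interval of positive
length with endpoints in $\omega+\delta\mathbb Z$. Averaging over $\omega$ turns sums over
a grid into integrals, so \eqref{eq:comparison} gives
\begin{equation}\label{eq:grid}
 \E\sum_{r\in(\omega+\delta_j\mathbb Z)\cap(0,t-\tau]}F_r\,\one_{\Gamma(r,r+\tau)}
 \le2^jn\,K_\nu\|P^F\| .
\end{equation}

\emph{Blocks.} Call a block $I$ bad if it is covered and $A_I>y$. There are at most $n$
possible lengths $\tau$. For each of them apply \eqref{eq:grid} with $j=0$ and
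$F=\e^{A_{0,\tau}-y}$, for which $\|P^F\|\le\e^{-y}$ by Lemma~\ref{lem:fk}. The expected
number of bad blocks is at most $n^2K_\nu\e^{-y}$.

\emph{Cells.} Let $\widetilde J_I=J_I-\int_IW(X_u)\,\dd u$. Call a cell $I$ of level
$j\ge1$ bad if it is covered and $\widetilde J_I>2\sqrt{q\delta_jy_j}$. If $q=0$ there are
no bad cells. Otherwise take $k=\sqrt{y_j/(q\delta_j)}$ and
$F=\exp(k\widetilde J_{0,\delta_j}-2y_j)$, which exceeds $1$ on a bad cell. Since
$\Lambda(kU,-kW)\le k^2q$, Lemma~\ref{lem:fk} gives $\|P^F\|\le\e^{-y_j}$. The expected
number of bad cells is therefore at most
\[
 \sum_{j\ge1}2^jnK_\nu4^{-j}\e^{-y}=nK_\nu\e^{-y}.
\]

\emph{Decomposition.} Suppose that no block or cell is bad, and let $[r,s]$ be covered,
with $r<s$. Consider the cells that are maximal among those contained in $[r,s]$. All of
them are covered. Those of level $0$, if there are any, form one covered block. There are
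at most two of each level $j\ge1$, because the parent of such a cell has $r$ or $s$ in its
interior and has only one child inside $[r,s]$. The maximal cells of level at most $j$
tile an interval whose endpoints tend to $r$ and $s$ as $j\to\infty$. Since $A$ is additive
and continuous, and $A_I\le\widetilde J_I+w|I|$, we obtain
\[
 A_{r,s}\le y+4\sqrt{q\delta}\,\sum_{j\ge1}2^{-j/2}\sqrt{y+j\log4}+2w\delta .
\]
The weights $2^{-j/2}$ have total mass $1+\sqrt2$, and after normalization they give $j$
the mean $2+\sqrt2$. By Jensen's inequality the sum is at most $(1+\sqrt2)\sqrt{y+5}$.
Hence $A_{r,s}\le y+\sqrt{\alpha_1}+\alpha_2$, where $\alpha_1=100q\delta(y+5)$ and
$\alpha_2=2w\delta$. The choice of $n$ ensures $\alpha_1+\alpha_2\le1$, so
$A_{r,s}\le y+5/4=x-3/4$.

The probability in \eqref{eq:max} is thus at most $n(n+1)K_\nu\e^{2-x}$. Finally,
$\e^2<8$ and $n+1\le2+2wt+100\,qt\,(x+3)$.
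\end{proof}

\subsection{Sub-Gaussian loops under detailed balance}

\begin{corollary}[Circulation and diameter of loops]\label{cor:db}
Assume detailed balance and $0<q<\infty$. For every initial law $\nu$ and all $t,a>0$,
\begin{equation}\label{eq:db}
 \PP^\nu\Big(\sup_{[r,s]\text{ covered}}|J_{r,s}|\ge a\Big)\le10^6(1+x)^4\e^{-x},
 \qquad x=\frac{a^2}{4qt}.
\end{equation}
Moreover, with an absolute constant $C$,
\[
 \E^\nu\Big[\sup_{[r,s]\text{ loop}}\big(\operatorname{diam}X([r,s])\big)^2\Big]
 \le Ct\operatorname{tr}D .
\]
\end{corollary}

\begin{proof}
Let $k=a/(2qt)$, so that $k^2qt=x$ and $ka=2x$. Since $W=0$, the two pairs
$(\pm kU,-k^2q)$ satisfy the hypotheses of Theorem~\ref{thm:max}, with $w=0$ and with
$k^2q$ in place of $q$. If $\pm J_{r,s}\ge a$, then $\pm kJ_{r,s}-k^2q(s-r)\ge x$. The
probability in \eqref{eq:db} is therefore at most $64\,(2+100x(x+3))^2\e^{-x}$. Now use
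$2+100x(x+3)\le113(1+x)^2$ and $64\cdot113^2<10^6$.

For the second claim take for $U$ the $i$th coordinate vector, so that
$J_{r,s}=X^i_s-X^i_r$ and $q=D_{ii}$. Integrating \eqref{eq:db} shows that the largest
extent of a loop in direction $i$ has second moment at most $CtD_{ii}$. Sum over $i$.
\end{proof}

\begin{remark}[Closed orbits]
The diameter bound is a noisy form of the absence of closed orbits in gradient flows. If
the noise tends to zero, all loops formed in a fixed time shrink to points in probability.
This remains true when the potential and the starting point change arbitrarily with the
noise.
\end{remark}

\subsection{Explicit bounds via a Poincar\'e inequality}

Suppose that $\gap\Var_\mu(f)\le\mathcal E(f,f)$ for all $f\in C_c^\infty$, with $\gap>0$.
Suppose also that $q<\infty$ and that $Y=W+V$ is bounded. The stationary mean of $A$ per
unit time is $m=\int Y\,\dd\mu$. Following \cite{BGR}, put
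\[
 \tilde\sigma^2=2q+\frac{2\Var_\mu(Y)}{\gap},\qquad c=\frac{\sup|Y-m|}{\gap},
\]
and assume $\tilde\sigma>0$.

\begin{corollary}[Confidence intervals on covered windows]\label{cor:bernstein}
Under these assumptions, let $0<\tau\le t$ and $x>0$. Outside an event of
$\PP^\nu$-probability at most
\[
 16K_\nu\Big(2+2\gap t+100\,\frac t\tau\,x(x+3)\Big)^2\e^{-x},
\]
every covered window with $s-r\ge\tau$ satisfies
\begin{equation}\label{eq:radius}
 \Big|\frac{A_{r,s}}{s-r}-m\Big|<\sqrt{\frac{2\tilde\sigma^2x}{\tau}}+\frac{cx}{\tau}.
\end{equation}
\end{corollary}

\begin{proof}
We first recall the estimate of \cite[Lemmas 5.2 and 5.3]{BGR}. Let $k>0$ with $ck<1$. If
$\|f\|=1$ and $\Var_\mu(f)=\epsilon^2$, then
\[
 k\int(Y-m)f^2\,\dd\mu-\mathcal E(f,f)
 \le2k\epsilon\sqrt{\Var_\mu(Y)}-\epsilon^2\gap(1-ck).
\]
Maximizing over $\epsilon$ and adding $k^2q$ gives
$\Lambda(kU,kV)\le km+\phi(k)$, where $\phi(k)=\tilde\sigma^2k^2/[2(1-ck)]$.

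Choose $k=\big(c+\sqrt{\tilde\sigma^2\tau/(2x)}\big)^{-1}$, and let $a$ be the right side
of \eqref{eq:radius}. Then $ka-\phi(k)=x/\tau$ and $k^2q\le x/\tau$.
Theorem~\ref{thm:max} applies to the pair $(kU,\,kV-km-\phi(k))$ with $w=\gap$, because
$k(Y-m)\le kc\gap\le\gap$. The corresponding functional is at least $x$ on any window with
$s-r\ge\tau$ and $A_{r,s}\ge(m+a)(s-r)$. Repeat the argument for $(-U,-V)$.
\end{proof}

\begin{remark}[A self-intersection in place of a burn-in]
The radius \eqref{eq:radius} has the same form as in \cite[Theorem 6.1]{BGR}, where $x$
must exceed $\log N_\nu$. Here the initial law contributes only
$\frac12\log(1+\log N_\nu)$ to the required value of $x$, and nothing under detailed
balance. The price is the polynomial factor and the need to observe a long covered window.
The window may be chosen after seeing the data.
\end{remark}

\section{Sharpness of the bounds}\label{sec:sharp}

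\subsection{The Gaussian exponent}

\begin{proposition}[Optimality of the exponent]\label{prop:exponent}
Let $d=2$, $D=I$, $b(x)=-x$ and $X_0=(1,0)$. There is $U\in C_c^\infty$ with $q=1$ such
that, for every $\theta>1$, some $a>0$ satisfies
\[
 \liminf_{t\downarrow0}\ t\log\PP\big(J_{r,s}\ge a\text{ for some loop }[r,s]\big)
 \ge-\theta a^2/4 .
\]
\end{proposition}

\begin{proof}
Choose $U$ with $|U|\le1$ that equals the counterclockwise unit tangent on the unit
circle. In complex notation, consider the curve
\[
 \varphi\mapsto\big(1+\epsilon\varphi(2\pi+2\epsilon-\varphi)\big)\e^{i\varphi},
 \qquad0\le\varphi\le2\pi+2\epsilon .
\]
It crosses itself transversally at $\varphi=\epsilon$ and $\varphi=2\pi+\epsilon$. As
$\epsilon\downarrow0$, both its length $L$ and the circulation of $U$ around its loop tend
to $2\pi$. We can therefore fix $\epsilon$ and $a$ so that this circulation exceeds $a$
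and $L^2\le\theta a^2$. Let $\gamma:[0,1]\to\R^2$ parametrize the curve at constant speed.

Let $\PP_t$ be the law of $(X_{tu})_{u\le1}$, let $\widetilde\PP_t$ be the law of
$\gamma+\sqrt{2t}\,B$, and let $E$ be the event in the statement. Under $\widetilde\PP_t$,
the path and its line integral converge uniformly in probability to those of $\gamma$ as
$t\downarrow0$. The crossing is a nondegenerate zero of
$(u,v)\mapsto\gamma(u)-\gamma(v)$, so by a degree argument it persists, at nearby
parameters, under uniformly small perturbations. Hence $\widetilde\PP_t(E)\to1$. By
Girsanov's theorem the relative entropy is
$H(\widetilde\PP_t|\PP_t)=(L^2+o(1))/(4t)$. The claim follows from the entropy inequality
$\widetilde\PP_t(E)\log(1/\PP_t(E))\le H(\widetilde\PP_t|\PP_t)+\log2$.
\end{proof}

\subsection{The prefactor without detailed balance}

The next example shows that the factor $\sqrt{\log N_\nu}$ cannot be removed by any
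argument that, like ours, applies to finite chains (Remark~\ref{rem:chains}).

\begin{proposition}[Optimality of the prefactor for chains]\label{prop:chain}
There are $c_0>0$ and a sequence of irreducible finite continuous-time Markov chains, with
initial laws satisfying $N_\nu\to\infty$, for which the following holds. For $t=4$,
$\tau=1$ and a functional $F$ that is the exponential of an integrated current, the left
side of \eqref{eq:comparison} is at least $c_0\sqrt{1+\log N_\nu}\,\|P^F\|$.
\end{proposition}

\begin{proof}
The states are $\mathsf C_j,\mathsf T_j,\mathsf R_j$ for $1\le j\le n$, together with
$\mathsf C_{n+1}$. For $1\le j\le n$ the transitions and their rates are
\[
 \mathsf C_j\xrightarrow{\,n\,}\mathsf C_{j+1},\qquad
 \mathsf C_j\xrightarrow{\,1\,}\mathsf T_j\xrightarrow{\,1\,}\mathsf R_j
 \xrightarrow{\,1\,}\mathsf C_j,\qquad
 \mathsf C_{n+1}\xrightarrow{\,2^j\,}\mathsf R_j .
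\]
With $\phi_j=2^{j+1}-2$, the invariant measure is proportional to the weights
\[
 \mathsf C_j:\ \phi_j/n,\qquad \mathsf T_j:\ \phi_j/n,\qquad
 \mathsf R_j:\ 2^j+\phi_j/n,\qquad \mathsf C_{n+1}:\ 1 .
\]
The total weight lies between $2^n$ and $14\cdot2^n$. For $\nu=\delta_{\mathsf C_1}$ we
thus have $2^{n-1}\le N_\nu^2\le7n2^n$.

Let $F=(1+\sqrt n)^{M}$, where $M$ counts the jumps $\mathsf T_j\to\mathsf R_j$, over all
$j$, in a window of length $1$. If $\mathcal L$ is the generator, then
$P^F=\exp(\mathcal L+\sqrt n\,\mathcal B)$, where $\mathcal Bf(\mathsf T_j)=f(\mathsf R_j)$
and $\mathcal Bf=0$ elsewhere. We have $\langle\mathcal Lf,f\rangle\le0$ and
$\|\mathcal B\|^2=\max_j\mu(\mathsf T_j)/\mu(\mathsf R_j)\le2/n$. Hence
$\|P^F\|\le\e^{\sqrt2}$.

Traversing $\mathsf C_1,\dots,\mathsf C_n$ takes a sum of $n$ independent exponential
times of rate $n$, during which exits to the states $\mathsf T_j$ occur at rate $1$. So
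the chain enters some $\mathsf T_j$ before time $1$ with probability bounded below
uniformly in $n$. Given this, with probability bounded below it next jumps to
$\mathsf R_j$ during $(2,5/2)$, and then to $\mathsf C_j$ during $(3,4)$. On this event,
for every $r\in[3/2,2]$, the window $[r,r+1]$ is covered and $F_r=1+\sqrt n$. The left side
of \eqref{eq:comparison} is therefore at least a constant times $\sqrt n$, while
$1+\log N_\nu=O(n)$.
\end{proof}

\section{Application: Testing detailed balance from an unknown initial law}
\label{sec:test}

Let $d\in\{2,3\}$, and suppose that $D$ is known and that one path is observed
continuously on $[0,t]$. The null hypothesis consists of all diffusions that satisfy
Assumption~\ref{ass} and detailed balance, with all initial laws. A statistic
$\mathfrak p_t$ is a \emph{valid p-value} if $\PP^\nu(\mathfrak p_t\le\alpha)\le\alpha$
for every $\alpha\in(0,1)$ and every law in the null hypothesis. For a general diffusion,
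the entropy production rate is
\[
 \Sigma=\int\vs\cdot D^{-1}\vs\,\dd\mu\in[0,\infty].
\]

\subsection{Long covered windows}

\begin{lemma}[Almost the whole path is covered]\label{lem:long}
Let $d\in\{2,3\}$, and for $t\ge2$ let $s_t$ be the last time in $[2,t]$ at which $X$
visits $S=X([1,2])$. Then $[2,s_t]$ is covered, and $s_t/t\to1$ almost surely for every
initial law.
\end{lemma}

\begin{proof}
The first claim holds by definition. A Brownian segment has Hausdorff dimension $2>d-2$,
so it is almost surely nonpolar \cite[Chapters 4 and 8]{MP}. On bounded time intervals the
law of $X$ is equivalent to that of $X_0+\sqrt{2D}B$. Hence $S$ is almost surely nonpolar
for $X$.

Condition on the path up to time $2$, so that $S$ is a fixed compact nonpolar set. The
stationary process hits $S$ during a unit time interval with some probability $p_S>0$. By
the ergodic theorem,
\[
 \frac1t\int_2^t\one\{X([u,u+1])\cap S\ne\emptyset\}\,\dd u\longrightarrow p_S
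 \qquad\text{almost surely}.
\]
This holds from every starting point, because the transition probabilities are absolutely
continuous with respect to $\mu$. The integrand vanishes for $s_t<u\le t-1$, so the
positive limit forces $t-s_t=o(t)$.
\end{proof}

\subsection{A p-value with the optimal rate}

Fix a sequence $(U_i)_{i\ge1}$ in $C_c^\infty(\R^d;\R^d)$ such that every continuous
compactly supported field is a uniform limit of fields $U_i$ supported in a common ball.
Let $W_i$, $Q_i$, $q_i$ be as in \eqref{eq:A}, and define
\begin{gather*}
 Z_{i,t}=\sup_{[r,s]\text{ covered}}
 \Big(\int_r^sU_i(X_u)\circ\dd X_u-\int_r^sQ_i(X_u)\,\dd u\Big),\\
 \psi_{i,t}(x)=32\big(2+100\,q_it\,(x+3)\big)^2\e^{-x},\qquad
 \mathfrak p_t=\min\Big(1,\ \inf_{i\ge1}\,i(i+1)\,\psi_{i,t}(Z_{i,t})\Big).
\end{gather*}
The statistic $\mathfrak p_t$ depends only on the observed path and on $D$.

\begin{theorem}[Optimal test of detailed balance]\label{thm:test}
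Let $d\in\{2,3\}$.
\begin{enumerate}
\item[(i)] For every $t>0$, $\mathfrak p_t$ is a valid p-value.
\item[(ii)] Under Assumption~\ref{ass} and any initial law,
$\liminf_{t\to\infty}(-t^{-1}\log\mathfrak p_t)\ge\Sigma/4$ almost surely.
\item[(iii)] If in addition $\Sigma<\infty$, then any valid p-values $\mathfrak p'_t$
satisfy $\PP^\nu(-t^{-1}\log\mathfrak p'_t\ge\Sigma/4+\epsilon)\to0$ as $t\to\infty$, for
every $\epsilon>0$.
\end{enumerate}
In particular, $-4t^{-1}\log\mathfrak p_t\to\Sigma$ in probability.
\end{theorem}

\begin{proof}
(i) The function $\psi_{i,t}$ is continuous and strictly decreasing on $[0,\infty)$, since
its logarithmic derivative is at most $2/3-1$. Under detailed balance,
$\Lambda(U_i,-Q_i)\le0$. Theorem~\ref{thm:max} with $w=0$ and $K_\nu=4$ gives
$\PP^\nu(Z_{i,t}\ge x)\le\psi_{i,t}(x)$, and hence
$\PP^\nu(\psi_{i,t}(Z_{i,t})\le\alpha)\le\alpha$. A union bound with
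$\sum_i1/(i(i+1))=1$ gives $\PP^\nu(\mathfrak p_t<\alpha)\le\alpha$ for all
$\alpha\in(0,1)$, which implies (i).

(ii) The current of $U_i$ is the sum of a martingale whose quadratic variation grows at
most linearly and the time integral of the bounded function
$b\cdot U_i+\nabla\cdot DU_i$. Integration by parts shows that this function has
$\mu$-mean $\int W_i\,\dd\mu$. Evaluating $Z_{i,t}$ on the window $[2,s_t]$ of
Lemma~\ref{lem:long} and using the ergodic theorem, we obtain almost surely
\[
 \liminf_{t\to\infty}Z_{i,t}/t\ge\theta_i:=\int(\vs\cdot U_i-U_i\cdot DU_i)\,\dd\mu .
\]
Thus $\liminf(-t^{-1}\log\mathfrak p_t)\ge\sup_i\theta_i$. For $U=\frac12\chi D^{-1}\vs$,
where $0\le\chi\le1$ is a compactly supported cutoff, the same integral equals
$\int(\chi/2-\chi^2/4)\,\vs\cdot D^{-1}\vs\,\dd\mu$. This tends to $\Sigma/4$ as
$\chi\uparrow1$. By the choice of the sequence $(U_i)$, we conclude that
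$\sup_i\theta_i\ge\Sigma/4$.

(iii) Let $\PP_0^\nu$ be the law of the diffusion with drift $D\nabla\log\ps$ and the same
initial law. Since $\mu$ is finite and $D$ is constant, the function $\one$ is a limit of
cutoffs whose energies tend to zero. This diffusion is therefore recurrent and does not
explode \cite[Section 1.6]{FOT}, so it belongs to the null hypothesis. By Girsanov's
theorem, the log-likelihood ratio of $\PP^\nu$ to $\PP^\nu_0$ on $[0,t]$ is
\[
 R_t=M_t+\frac14\int_0^t(\vs\cdot D^{-1}\vs)(X_u)\,\dd u,
\]
where $M$ is a $\PP^\nu$-local martingale with
$\langle M\rangle_t=\frac12\int_0^t(\vs\cdot D^{-1}\vs)(X_u)\,\dd u$. Hence
$R_t/t\to\Sigma/4$ almost surely under $\PP^\nu$. Changing measure and using the validity
of $\mathfrak p'_t$ under $\PP_0^\nu$, we get
\[
 \PP^\nu\big(\mathfrak p'_t\le\e^{-t(\Sigma/4+\epsilon)}\big)
 \le\PP^\nu\big(R_t>t(\Sigma/4+\epsilon/2)\big)+\e^{-t\epsilon/2}\longrightarrow0 .
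 \qedhere
\]
\end{proof}

\begin{remark}[The cost of an unknown start]
The proof of (iii) uses validity under the single law $\PP_0^\nu$. Knowing the potential,
the driving and the initial law in advance would therefore not improve the exponential
rate.
\end{remark}

\section{Conclusion}

\subsection{Summary}
Inside the loops of a reversible diffusion, the equilibrium bounds on additive functionals
hold for every potential and every initial law, up to explicit polynomial factors. A large
current caused by relaxation can thus be expected only on windows that the path does not
close. For irreversible dynamics, restricting to loops reduces $N_\nu$ to
$\sqrt{1+\log N_\nu}$. In dimensions two and three a single loop eventually covers almost
the whole path, and detailed balance can be tested at the optimal rate with no assumption
on the preparation of the system.

\subsection{Open questions}
We have not optimized the numerical constants or the power of $1+x$ in \eqref{eq:db}. The
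order $\sqrt{\log N_\nu}$ is shown to be sharp only for chains, and an example with
additive noise would be of interest. For $d\ge4$, the radius in
Proposition~\ref{prop:near} depends on the potential, so near-loops cannot be recognized
without some prior information. We do not know whether a consistent test of detailed
balance that is valid for all smooth potentials and all starting points exists in these
dimensions.

\end{document}
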